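# Counting Groups in the Factor Zoo: A Correlation-Robust Convergence Rate for OWL

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sun (2019) proposes the Ordered-Weighted-LASSO (OWL) for correlated pricing factors. With $N$ assets and $K$ factors, of which $S$ are priced, the rate proved there is the LASSO rate $S\log K/N$. We prove a stronger oracle inequality for fixed designs and sub-Gaussian errors, under a compatibility condition on groups of factors. When the priced factors form $m$ correlated groups, each with a common risk price, the new rate can lie far below $S/N$. It is exact up to constants for Gaussian errors and equal-sized equicorrelated blocks, at most half of them priced. For block correlation $1/2\le\rho<1$, the worst-case prediction risk of suitably weighted OWL has order
$$\frac{\sigma^2}{N}\Big\{m\log\frac{eK}{S}+u\log\Big(1+\frac Su\Big)\Big\},\qquad u=(1-\rho)m^3 .$$
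On this design no convex penalty invariant under permutations and sign changes achieves a smaller order, while LASSO and Elastic Net pay at least order $\sigma^2S/N$.

JEL classification: C38, C55, G12

Keywords: Factor Correlation, OWL, SLOPE, LASSO, Oracle Inequality, Lower Bounds

## 1 Introduction

Many candidate pricing factors are variations on a few themes, and they are correlated for that reason. Sun (2019) argues that their risk prices should be estimated by OWL, which can tie the coefficients of similar factors, and reports large gains over LASSO in simulations.

The main theorem of that paper, its Theorem 2.2, does not explain these gains. It gives a squared prediction error of order $S\log K/(N\phi_0^2)$, where the restricted eigenvalue $\phi_0$ vanishes as priced factors become collinear. The grouping parameter $\lambda_2$ enters only as a cost, and the rate is derived when $\lambda_2$ is so small that the weights are almost constant. Bellec et al. (2018) replace $\log K$ by $\log(eK/S)$ with other weights, but their bound also counts every priced factor and divides by a restricted eigenvalue.

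This paper proves a rate in which correlation and grouping both help. There are four findings.

First, we obtain an oracle inequality for any partition of the factors, which the estimator does not use. It assumes a fixed design, sub-Gaussian errors and a group compatibility condition implied by Sun's restricted eigenvalue condition. Singleton groups give the rate $S\log(eK/S)/N$. If risk prices are constant on correlated groups, $S$ is replaced by the number $m$ of priced groups, plus a cost for holding the groups together.

Second, this rate is exact on equicorrelated blocks of equal size, with Gaussian errors and at most half of the blocks priced. For every correlation $\rho\in[0,1)$ we find the order of the best worst-case risk in three classes: Elastic Nets, OWL with linear weights, and all symmetric convex penalties. With two blocks and fixed $\rho>0$, Sun's estimator can attain order $\log K/N$, whereas the best LASSO or Elastic Net has order $K/N$. With many blocks, the cost of grouping grows like $m^3$, up to a logarithm, until it reaches order $S$.

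Third, sparsity is not required. For Gaussian block designs with a bounded number of priced blocks and fixed $\rho>0$, our assumptions hold for suitable weights once $N$ exceeds a multiple of $\log K$. Thus $S$ may be much larger than $N$.

Fourth, for linear weights and sufficiently tight groups we prove exact grouping, with a threshold that grows with group size. This yields coefficient bounds that count groups.

**Related literature**

OWL with linear weights is the OSCAR estimator of Bondell and Reich (2008). With general weights it is also called SLOPE (Bogdan et al. (2015)). Su and Candès (2016) and Bellec et al. (2018) prove minimax optimality over sparse vectors. Their rate cannot be improved on that whole class, and our gain comes from adapting to groups within it. Sun (2024) develops the application, and Sun (2025) treats sub-Gaussian sampling.

The closest result on OWL and groups is due to Figueiredo and Nowak (2016). They bound the error for Gaussian designs with exactly replicated columns, by a quantity that grows with the size of the signal. Bogdan et al. (2022) characterize when SLOPE recovers tied coefficients. They and Wang et al. (2022) illustrate numerically that ties can favour SLOPE. We know of no earlier matching upper and lower rates for correlated groups.

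Other work uses the correlation structure directly. Bühlmann et al. (2013) cluster the columns before fitting, and Li et al. (2020) penalize differences along a covariance graph. The latter also assume, as we do, that correlated columns have similar coefficients. Dalalyan et al. (2017) show how correlation affects LASSO prediction. Celentano and Montanari (2022) establish limits of convex penalties for isotropic designs.

Several proof ideas are borrowed. The route to an oracle inequality with leading constant one follows Koltchinskii et al. (2011). Combining Šidák's inequality with Gaussian concentration is familiar in discrepancy theory; see Gluskin (1989) and Rothvoss (2017). Our lower bound builds on the large-signal argument of Bellec (2018).

## 2 Methodology

Sections 2.1 and 2.2 describe the model and the estimator. Section 2.3 introduces the groups, and Section 2.4 states the general results.

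### 2.1 The model

As in Sun (2019), average returns satisfy
$$\mu_R=Cb^0+\epsilon. \tag{1}$$
The $N\times K$ matrix $C$ of covariances between returns and factors is treated as fixed, and its columns obey $\|C_j\|_2\le\sqrt N$. Write $\hat\Sigma=C'C/N$ and $\|h\|_C^2=h'\hat\Sigma h$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants, and $c_0,c_1,\dots$ are positive absolute constants.

**Assumption 1 (Errors):** $\mathbb E\exp(y'\epsilon)\le\exp(\sigma^2\|y\|_2^2/2)$ for all $y\in\mathbb R^N$.

This covers independent $\mathbf N(0,\sigma^2)$ errors. It requires neither normality nor independence across assets.

### 2.2 The OWL estimator

Let $|b|_{[1]}\ge\dots\ge|b|_{[K]}$ be the ordered absolute entries of $b$. We study any solution of
$$\hat b\in\arg\min_b\ \frac1{2N}\|\mu_R-Cb\|_2^2+\Omega(b),\qquad \Omega(b)=\sum_{j=1}^K\omega_j|b|_{[j]}, \tag{2}$$
with weights
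$$\omega_j=\lambda\{1+(1-j/q)_+\},\qquad\lambda>0,\quad 1\le q\le\infty. \tag{3}$$

For $q\ge K$ these are exactly Sun's linear weights $\lambda_1+(K-j)\lambda_2$ with $\lambda_1\ge K\lambda_2$, where $\lambda_2=\lambda/q$. This includes the range $K\lambda_2=o(\lambda_1)$ in which Sun derives rates. The value $q=\infty$ gives LASSO. For $q<K$ the weights stop decreasing at rank $q$.

### 2.3 Groups of factors

Fix any partition $G_1,\dots,G_M$ of the factors, with sizes $k_l=|G_l|$. Let $\bar C_l$ be the average column in $G_l$, and define the radius
$$\delta_l=\max_{j\in G_l}\|C_j-\bar C_l\|_2/\sqrt N\le 2 .$$
Because $\Omega$ ignores signs, columns may be multiplied by $-1$ before the groups are formed.

Call the first $m\ge1$ groups priced and set $S=k_1+\dots+k_m$. Let $\mathcal B$ be the set of vectors that are constant on each priced group and zero elsewhere. Write $\bar h_l$ for the average of a vector $h$ on $G_l$, and put
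$$A(h)=\sum_{l\le m}\Big|\sum_{j\in G_l}h_j\Big|,\qquad D(h)=\sum_{l>m}\sum_{j\in G_l}|h_j|+\sum_{l\le m}\frac{k_l}{4q}\sum_{j\in G_l}|h_j-\bar h_l| .$$
Thus $A$ measures errors in the total prices of the priced groups. The quantity $D$ measures false positives and dispersion within groups.

**Assumption 2 (Group compatibility):** $q\ge S$, and for some $\phi\in(0,1]$,
$$\phi A(h)\le\sqrt m\,\|h\|_C\qquad\text{whenever } D(h)\le3A(h).$$

Let $s_0$ be the union of the priced groups. Since $A(h)\le\|h_{s_0}\|_1$, this cone lies inside Sun's cone $\|h_{s_0^c}\|_1\le3\|h_{s_0}\|_1$. Sun's restricted eigenvalue condition therefore gives the inequality with $m/\phi^2=S/\phi_0^2$. The converse fails. If columns are identical within groups of size at least two, orthogonal across groups and of length $\sqrt N$, then $\phi=1$ and $\phi_0=0$.

### 2.4 Statistical properties

Set $x=\lambda\sqrt N/\sigma$ and
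$$\mathcal E=Me^{-c_0x^2}+\sum_{l>m}k_l\,e^{-c_0x^2/\delta_l^2}+\sum_{l\le m}k_l\,e^{-c_0x^2k_l^2/(q^2\delta_l^2)}, \tag{4}$$
omitting summands with $\delta_l=0$. Informally, $\mathcal E$ counts the noise directions that the penalty fails to suppress.

**Theorem 2.1 (Oracle inequality for OWL).** *There are absolute constants $c_0,c_1$ with the following property. Let Assumptions 1 and 2 hold, let $b^0\in\mathbb R^K$ and $\lambda>0$ be arbitrary, and let $t\ge1$. With probability at least $1-e^{-t}$, for all $b\in\mathcal B$,*
$$\|\hat b-b^0\|_C^2+\frac\lambda4\big\{A(\hat b-b)+D(\hat b-b)\big\}\le\|b-b^0\|_C^2+r^2, \tag{5}$$
*where*
$$r=\frac{9\lambda\sqrt m}{4\phi}+c_1\sigma\sqrt{\frac{\mathcal E+t}{N}} .$$

Proof: see Appendix A.1.

The first term on the right of (5) allows risk prices that are only approximately grouped. Unlike Sun's bound, (5) has no term in $\|b^0\|_1$. At a given $\lambda$, a steeper slope $\lambda/q$ reduces $\mathcal E$ and narrows the cone in Assumption 2.

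To state the resulting rate, define
$$\psi(u,n)=u\log(1+n/u),\qquad\psi(0,n)=0,\qquad\psi(\infty,n)=n .$$
This function is increasing and concave in each argument and homogeneous of degree one. It satisfies $un/(u+n)\le\psi(u,n)\le n$.

Let $k=\min_{l\le m}k_l$, take any $\delta\in[\max_l\delta_l,2]$, and put
$$\mathcal R(q)=\frac m{\phi^2}\Big(\log\frac{eM}m+\delta^2\log\frac KS\Big)+\psi(u,S),\qquad u=\frac{\delta^2mq^2}{\phi^2k^2}, \tag{6}$$
with $u=0$ if $\delta=0$.

**Theorem 2.2 (Correlation-robust convergence rate).** *Let Assumptions 1 and 2 hold and let $b^0\in\mathcal B$. If $\lambda\ge\lambda_*:=\sigma\phi\sqrt{\mathcal R(q)/(c_0mN)}$, then $r^2\lesssim\lambda^2m/\phi^2+\sigma^2t/N$. In particular, for $\lambda\in[\lambda_*,2\lambda_*]$ and $t\ge1$, with probability at least $1-e^{-t}$,*
$$\|\hat b-b^0\|_C^2+\lambda\big\{A(\hat b-b^0)+D(\hat b-b^0)\big\}\lesssim\frac{\sigma^2\{\mathcal R(q)+t\}}N. \tag{7}$$

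Proof: see Appendix A.2.

Singleton groups are always available. They give $\delta=0$, $A+D=\|\cdot\|_1$ and $\mathcal R=S\log(eK/S)/\phi_0^2$. Hence (7) contains Sun's prediction and $\ell_1$ rates, with the smaller logarithm of Bellec et al. (2018). Sun's $\ell_2$ rate is deduced from those two bounds and carries over under the same additional conditions.

For larger groups, the first term of (6) counts groups and the second never exceeds $S$. For finite $q$, the inequality $\|h\|_1\le(4q/k)\{A(h)+D(h)\}$ turns (7) into a bound on individual coefficients. Appendix B chooses $\lambda$ and $q$ without knowledge of the groups.

Next we ask when the estimated coefficients are exactly tied.

**Theorem 2.3 (Grouping).** *Let Assumptions 1 and 2 hold, with $b^0\in\mathcal B$, $K\le q<\infty$ and $t\ge1$. Suppose that*
$$\frac{\lambda k_l}{4q}>\delta_l\Big(\sigma\sqrt{\frac{2(t+\log2K)}N}+r\Big)\qquad\text{for all }l\le M. \tag{8}$$
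*Then, with probability at least $1-2e^{-t}$, $\hat b$ is constant on every group and*
$$\|\hat b-b^0\|_1\le\frac{4r^2}\lambda,\qquad\|\hat b-b^0\|_2\le\frac{4r^2}{\lambda\sqrt{\min_{l\le M}k_l}} .$$

Proof: see Appendix A.3.

The pairwise conditions of Figueiredo and Nowak (2016) and Sun (2019) compare $\lambda_2$ with a distance multiplied by the length of the response. Condition (8) gains a factor of the order of the group size, and replaces that length by the noise level and the estimation error. It does require $\delta_l\lesssim\phi k_l/(q\sqrt m)$. This restriction disappears in the design considered next.

## 3 The block design

This section shows that (6) is the true order of the risk for block correlation of the kind used in Sun's simulations.

### 3.1 Design

Let $\Sigma_\rho$ be block diagonal with $M$ blocks of size $k\ge2$. Each block has unit diagonal and off-diagonal entries $\rho\in[0,1)$. Take the blocks as groups, so that $K=Mk$ and $S=mk$, and write
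$$\phi_\rho^2=\rho+\frac{1-\rho}k,\qquad\gamma=\frac{1-\rho}{\phi_\rho^2}\le k .$$
Expanding the quadratic form gives
$$h'\Sigma_\rho h=\phi_\rho^2\sum_{l\le M}\Big(\sum_{j\in G_l}h_j\Big)^2+(1-\rho)\sum_{l\le M}\sum_{j\in G_l}(h_j-\bar h_l)^2. \tag{9}$$
If $\hat\Sigma=\Sigma_\rho$, which requires $N\ge K$, we may therefore take $\phi=\phi_\rho$ and $\delta^2=1-\rho$ for every $q\ge S$.

Let $\Theta$ consist of the vectors that are constant on blocks and nonzero on at most $m$ of them. Call a penalty $\Pi:\mathbb R^K\to\mathbb R$ *symmetric* if it is invariant under permutations and sign changes. For a class $\mathcal P$ of penalties, define
$$\operatorname{Risk}(\mathcal P)=\inf\ \sup_{b^0\in\Theta}\mathbb E\|\hat b-b^0\|_C^2 .$$
The infimum runs over all rules that choose $\Pi\in\mathcal P$, possibly after seeing the data, and solve (2) with $\Pi$ in place of $\Omega$.

### 3.2 Results

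**Theorem 3.1 (Exact rates).** *Let $\hat\Sigma=\Sigma_\rho$, $\epsilon\sim\mathbf N(0,\sigma^2I)$ and $1\le m\le M/2$. Then*
$$\operatorname{Risk}(\mathcal P)\asymp\frac{\sigma^2}N\Big\{\frac m{\phi_\rho^2}\log\frac{eK}S+\Psi\Big\},$$
*with $\Psi$ given below. In each case a non-random penalty of the form (3) attains this order.*

| Class $\mathcal P$ | $\Psi$ | Attained with |
|---|---|---|
| (a) All symmetric convex penalties | $\psi(\gamma m^3,S)$ | $q=S$ |
| (b) OWL with linear weights, any $\lambda_1,\lambda_2\ge0$ | $\psi(\gamma mM^2,S)$ | $q=K$ |
| (c) Elastic Nets, including LASSO | $S$ | $q=\infty$ |

Proof: see Appendix A.4.

At $\rho=0$ all three rates reduce to $\sigma^2S\log(eK/S)/N$. For $\rho\ge1/2$, row (a) is the rate in the abstract. Rows (a) and (b) show that stopping the decrease of the weights at rank $S$ can give a large gain when most blocks are unpriced.

The cube has a simple interpretation. To hold one group together, the weights must fall across it by about $\sigma\sqrt{(1-\rho)/N}$. These falls accumulate over $m$ groups. A typical priced group is then shrunk $m$ times as much, and $m$ squared biases of this size add up to order $m^3$.

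A method that is told the blocks faces an $m$-sparse problem with $M$ orthogonal regressors. Its minimax risk has order $\sigma^2m\log(eM/m)/N$ (Bellec et al. (2018)). For $\rho\ge1/2$, OWL reaches this benchmark exactly when $\psi(\gamma m^3,S)\lesssim m\log(eM/m)$. Otherwise no symmetric convex penalty does.

The contrast with LASSO is larger for the coefficients themselves.

**Corollary 3.2 (Estimation of risk prices).** *In the setting of Theorem 3.1, let $b^0\in\Theta$, $q=K$, $t\ge1$ and $\lambda>4M\sigma\sqrt{2(1-\rho)(t+\log2K)/N}$. With probability at least $1-2e^{-t}$, $\hat b$ is constant on blocks and*
$$\|\hat b-b^0\|_2^2\le\frac{r^2}{1+(k-1)\rho} .$$
*For LASSO with any tuning rule,*
$$\sup_{b^0\in\Theta}\mathbb E\|\hat b-b^0\|_2^2\ge\frac{\sigma^2S}{3(1-\rho)N}.$$

Proof: see Appendix A.5.

For example, take two blocks, one of them priced, and fix $\rho\in(0,1)$. With suitable $\lambda$ and probability at least $1-2/K$, the squared $\ell_2$ error of OWL is $O(\sigma^2\log K/(KN))$. The worst-case mean squared error of LASSO is at least of order $\sigma^2K/N$.

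Finally, the assumptions of Section 2 can hold when priced factors outnumber assets.

**Proposition 3.3 (Random block designs).** *Let $X$ have $N$ independent $\mathbf N(0,\Sigma_\rho)$ rows, and set $C=X/2$. Fix the priced blocks and $q\in[S,\infty)$. If*
$$N\ge c_3\,\frac m{\phi_\rho^2}\Big(1+\frac{(1-\rho)q^2}{k^2}\Big)\log2K,$$
*then, with probability at least $1-2e^{-c_4N}$, we have $\max_j\|C_j\|_2\le\sqrt N$ and $\max_l\delta_l^2\le1-\rho$, and Assumption 2 holds with $\phi=\phi_\rho/4$.*

Proof: see Appendix A.6.

Take $m=1$, $q=S$, $\rho>0$ and errors independent of $X$. Once $N$ exceeds a constant times $\log(eK)/\rho$, Theorem 2.2 bounds the squared prediction error by order $\sigma^2\log(eK)/(\rho N)$, however large $S$ is.

## 4 Conclusion

When correlated factors share a risk price and group compatibility holds, OWL can converge much faster than sparse regression theory suggests. On equicorrelated blocks we have determined this gain up to constants, and no symmetric convex penalty can enlarge it.

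The upper bounds treat $C$ as given, so sampling error in estimated covariances needs a separate analysis. The lower bounds concern the block design and are approached by widely separated risk prices. Exact rates for unequal blocks and for bounded prices are not settled here.

# Appendix

## A Proof of theorems

Throughout, $\xi=C'\epsilon/N$ and
$$z=C'(\mu_R-C\hat b)/N=\xi-\hat\Sigma(\hat b-b^0). \tag{A.1}$$
By optimality, $z$ is a subgradient of the penalty at $\hat b$. The OWL norm $\Omega(b)$ is the maximum of $p'b$ over signed permutations $p$ of $\omega$. Its subdifferential is therefore the convex hull of the maximizing $p$.

For bounded $T$, let $w(T)=\mathbb E\sup_{y\in T}y'\zeta$, where $\zeta$ is standard Gaussian. We use four known results.

**(F1)** For jointly Gaussian centred variables, $\mathbb P(|Y_i|\le\theta_i\text{ for all }i)\ge\prod_i\mathbb P(|Y_i|\le\theta_i)$ (Šidák (1967)).

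**(F2)** If $f$ is 1-Lipschitz, then $\mathbb P(f(\zeta)\le\mathbb Ef(\zeta)-a)\le e^{-a^2/2}$ for $a\ge0$ (Gaussian concentration).

**(F3)** Under Assumption 1, if $T$ is bounded and contains $0$, then with probability at least $1-e^{-t}$,
$$\sup_{y\in T}y'\epsilon\le c_2\sigma\Big\{w(T)+\sqrt t\sup_{y\in T}\|y\|_2\Big\}.$$
This is Talagrand's comparison theorem; see Liaw et al. (2017, Theorem 4.1).

**(F4)** If $Z$ is a standard Gaussian matrix with $N$ rows and $T$ lies on the unit sphere, then with probability at least $1-e^{-t}$,
$$\sup_{y\in T}\big|\|Zy\|_2-\sqrt N\big|\lesssim w(T)+\sqrt t .$$
See Liaw et al. (2017, Theorem 1.4).

### A.1 Proof of Theorem 2.1

The first lemma splits the noise without any eigenvalue condition.

**Lemma 1 (Noise decomposition).** *Let Assumption 1 hold. Take nonzero $v_1,\dots,v_n\in\mathbb R^N$ and $\theta_1,\dots,\theta_n\ge0$. Put*
$$s=4c_2\sigma,\qquad x_i=\frac{\theta_i}{s\|v_i\|_2},\qquad\mathcal E_0=\sum_ie^{-x_i^2/2}.$$
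*For $t\ge1$, with probability at least $1-e^{-t}$ we can write $\epsilon=\epsilon_1+\epsilon_2$, where*
$$|v_i'\epsilon_1|\le\theta_i\ \text{ for all }i,\qquad\|\epsilon_2\|_2\le\nu:=s(4\sqrt{\mathcal E_0}+\sqrt t).$$

*Proof.* Let $Q=\{y:|v_i'y|\le\theta_i\text{ for all }i\}$. Let $F$ be the span of those $v_i$ with $x_i<1$, so that $\dim F\le e^{1/2}\mathcal E_0$.

On $F^\perp$ the constraints with $x_i<1$ hold automatically. By (F1) and the bound $\mathbb P(|\mathbf N(0,1)|>a)\le e^{-a^2/2}$, the set $Q'=(Q/s)\cap F^\perp$ has standard Gaussian measure in $F^\perp$ at least
$$\prod_{i:\,x_i\ge1}(1-e^{-x_i^2/2})\ge e^{-2\mathcal E_0}.$$
Apply (F2) on $F^\perp$ to $f=\operatorname{dist}(\cdot,Q')$ with $a=\mathbb Ef$. This gives $\mathbb Ef\le2\sqrt{\mathcal E_0}$. Adding the component in $F$,
$$\mathbb E\operatorname{dist}(s\zeta,Q)\le s\big(\sqrt{\dim F}+2\sqrt{\mathcal E_0}\big)\le4s\sqrt{\mathcal E_0}\le\nu .$$

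Let $Q_\nu=\{y:\operatorname{dist}(y,Q)\le\nu\}$, and let $T$ be its polar. Every $y\in T$ satisfies $\|y\|_2\le1/\nu$ and $y'(s\zeta)\le1+\operatorname{dist}(s\zeta,Q)/\nu$. Hence $w(T)\le2/s$. By (F3), with probability at least $1-e^{-t}$,
$$\sup_{y\in T}y'\epsilon\le c_2\sigma\Big(\frac2s+\frac{\sqrt t}\nu\Big)\le\frac34 .$$
Since $Q_\nu$ is closed, convex and contains $0$, the bipolar theorem gives $\epsilon\in Q_\nu$. ∎

**Lemma 2 (Growth of the penalty).** *If $q\ge S$ and $b\in\mathcal B$, then for every $h$,*
$$\Omega(b+h)-\Omega(b)\ge\lambda D(h)-2\lambda A(h).$$

*Proof.* Reversing the signs of $b$ and $h$ on a whole group changes none of these quantities, so assume $b\ge0$. Order the priced groups by decreasing value of $b$, breaking ties arbitrarily, and give them consecutive sets of ranks in $\{1,\dots,S\}$.

Define a signed permutation $p$ of $\omega$ as follows. Within a priced group, assign its weights with positive signs, matching larger weights to larger $h_j$. On the other coordinates, assign the remaining weights with the signs of $h_j$. Then $p'b=\Omega(b)$, so $\Omega(b+h)-\Omega(b)\ge p'h$.

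Each unpriced coordinate contributes at least $\lambda|h_j|$ to $p'h$. On a priced group the weights form an arithmetic progression with step $\lambda/q$ and mean $\bar\omega_l\le2\lambda$. That group contributes
$$\bar\omega_l\sum_{j\in G_l}h_j+\frac\lambda{4q}\sum_{i,j\in G_l}|h_i-h_j| .$$
The claim follows from $\sum_{i\in G_l}|h_j-h_i|\ge k_l|h_j-\bar h_l|$. ∎

*Proof of Theorem 2.1.* Apply Lemma 1 to the following constraints, discarding zero vectors:
$$\begin{aligned}
|\bar C_l'\epsilon_1|&\le N\lambda/16 &&(l\le M),\\
|(C_j-\bar C_l)'\epsilon_1|&\le N\lambda/16 &&(j\in G_l,\ l>m),\\
|(C_j-\bar C_l)'\epsilon_1|&\le N\lambda k_l/(32q) &&(j\in G_l,\ l\le m).
\end{aligned}$$
We have $\|\bar C_l\|_2\le\sqrt N$ and $\|C_j-\bar C_l\|_2\le\delta_l\sqrt N$. Thus $\mathcal E_0\le\mathcal E$ for $c_0=1/\{2(128c_2)^2\}$. For a suitable $c_1$, it follows that $\nu/\sqrt N\le r_0:=c_1\sigma\sqrt{(\mathcal E+t)/N}$.

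Every $h$ satisfies
$$Ch=\sum_{l\le m}\Big\{\Big(\sum_{j\in G_l}h_j\Big)\bar C_l+\sum_{j\in G_l}(h_j-\bar h_l)(C_j-\bar C_l)\Big\}+\sum_{l>m}\sum_{j\in G_l}h_jC_j. \tag{A.2}$$
Use (A.2) for $\epsilon_1$ and the Cauchy–Schwarz inequality for $\epsilon_2$. On the event of Lemma 1,
$$\xi'h\le\frac\lambda8\{A(h)+D(h)\}+r_0\|h\|_C\qquad\text{for all }h. \tag{A.3}$$

Now fix $b\in\mathcal B$ and let $h=\hat b-b$. The subgradient inequality gives $z'h\ge\Omega(\hat b)-\Omega(b)$. With (A.1), this yields
$$\|h\|_C^2+\|\hat b-b^0\|_C^2-\|b-b^0\|_C^2=2h'\hat\Sigma(\hat b-b^0)\le2\xi'h-2\{\Omega(\hat b)-\Omega(b)\}.$$
Add $\frac\lambda4\{A(h)+D(h)\}$ to both sides. By (A.3) and Lemma 2, the new right side is at most
$$2r_0\|h\|_C+\frac{3\lambda}2\{3A(h)-D(h)\}.$$
If $D(h)>3A(h)$, the second term is negative. Otherwise Assumption 2 bounds it by $9\lambda\sqrt m\|h\|_C/(2\phi)$. In both cases the sum is at most $2r\|h\|_C\le r^2+\|h\|_C^2$. Cancelling $\|h\|_C^2$ proves (5). ∎

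### A.2 Proof of Theorem 2.2

Suppose first that $\delta>0$ and $q<\infty$. The condition $\lambda\ge\lambda_*$ reads
$$c_0x^2\ge\log\frac{eM}m+\delta^2\log\frac KS+\frac{\delta^2q^2}{k^2}\log\Big(1+\frac Su\Big).$$
The first term of (4) is therefore at most $m$. Since $q\ge k$, the second is at most
$$Ke^{-c_0x^2/\delta^2}\le\frac S{1+S/u}\le\psi(u,S).$$
The third is at most $Se^{-c_0x^2k^2/(q^2\delta^2)}$, which obeys the same bound.

If $\delta=0$, the last two terms of (4) vanish. If $\delta>0$ and $q=\infty$, each is at most $S=\psi(\infty,S)$. In every case
$$\mathcal E\le2\mathcal R(q),\qquad\frac{\sigma^2\mathcal R(q)}N=\frac{c_0\lambda_*^2m}{\phi^2}.$$
This proves the bound on $r$. Taking $b=b^0$ in (5) proves (7). ∎

### A.3 Proof of Theorem 2.3

**Lemma 3 (Cost of splitting a group).** *Let $K\le q<\infty$. If $\hat b$ is not constant on a set $G$, there are $i,j\in G$ with*
$$\hat b_i>\hat b_j\qquad\text{and}\qquad z_i-z_j\ge\frac{\lambda|G|}{2q} .$$

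*Proof.* The statement is invariant under $(\hat b,z)\mapsto(-\hat b,-z)$. We may thus assume that $\beta=\max_{j\in G}|\hat b_j|$ is attained by a positive entry $\hat b_i$. If some $j\in G$ has $\hat b_j<0$, then $z_i-z_j\ge2\omega_K\ge2\lambda$, which suffices.

Otherwise split $G$ into the set $U$ where $\hat b_j=\beta$ and the nonempty set $V$ where $0\le\hat b_j<\beta$. Let $n$ be the number of indices $j\le K$ with $|\hat b_j|\ge\beta$. A maximizing signed permutation gives $U$ distinct weights of rank at most $n$, with positive signs. It gives $V$ distinct weights of rank above $n$.

The average of $z$ on $U$ therefore exceeds its average on $V$ by at least
$$\frac1{|U|}\sum_{a=n-|U|+1}^{n}\omega_a-\frac1{|V|}\sum_{a=n+1}^{n+|V|}\omega_a=\frac{\lambda|G|}{2q}.$$
Some pair $i\in U$, $j\in V$ has at least this difference. ∎

*Proof of Theorem 2.3.* By Assumption 1 and a union bound, with probability at least $1-e^{-t}$,
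$$|\xi_j-\bar\xi_l|\le\delta_l\sigma\sqrt{2(t+\log2K)/N}\qquad\text{for all }l\text{ and }j\in G_l. \tag{A.4}$$
Intersect this event with that of Theorem 2.1, and put $h=\hat b-b^0$. Then $\|h\|_C\le r$. For $i,j\in G_l$, (A.1) and (8) give
$$z_i-z_j\le|\xi_i-\xi_j|+2\delta_l\|h\|_C<\frac{\lambda k_l}{2q}.$$
By Lemma 3, $\hat b$ is constant on every group, and so is $h$. For such $h$ we have $\|h\|_1=A(h)+D(h)$ and $\|h\|_2\le\|h\|_1/\sqrt{\min_lk_l}$. Apply (5) with $b=b^0$. ∎

### A.4 Proof of Theorem 3.1

For the upper bounds, take $\lambda=\lambda_*$ and the stated $q$, and integrate (7) over $t$. Here $M/m=K/S$, and the weights do not depend on which blocks are priced.

For the lower bounds, rescale so that $\sigma^2=N$. Then $\xi\sim\mathbf N(0,\Sigma_\rho)$. Write $\phi=\phi_\rho$, $\delta^2=1-\rho$ and $h=\hat b-b^0$. Fix a rule for choosing the penalty, and let $\mathcal L$ be its worst-case risk.

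*Step 1: subgradients are ordered.* Suppose $\hat b_i>|\hat b_j|$, and let $s=\pm1$. Replacing $(\hat b_i,\hat b_j)$ by $(s\hat b_j,s\hat b_i)$ leaves a symmetric penalty unchanged. The subgradient inequality then gives $(\hat b_i-s\hat b_j)(z_i-sz_j)\ge0$. Hence $z_i\ge|z_j|$.

For $H\ge4$, let $b^0$ equal $(m+1-l)H$ on $G_l$ for $l\le m$, and zero elsewhere. On the event $\mathcal A=\{\|h\|_\infty<\sqrt H\}$ we obtain
$$z_i\ge|z_j|\qquad\text{for }i\in G_l,\ j\in G_{l'},\ l\le m,\ l<l'. \tag{A.5}$$

*Step 2: test directions.* Let $v$ be a function of $\xi$ alone, with non-random $\|v\|_C>0$ and $\mathbb E\xi'v\ge0$. Call $v$ *admissible* if $z'v\le0$ on $\mathcal A$ for all large $H$.

For admissible $v$, (A.1) gives $\xi'v\le\|h\|_C\|v\|_C$ on $\mathcal A$. Outside $\mathcal A$ we have $\|h\|_C^2\ge\delta^2H$. Therefore
$$\|h\|_C^2\ge\min\{\delta^2H,\ (\xi'v)_+^2/\|v\|_C^2\}.$$
Take expectations, let $H\to\infty$, and use Jensen's inequality:
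$$\mathcal L\ge\frac{(\mathbb E\xi'v)^2}{\|v\|_C^2}. \tag{A.6}$$

We need two elementary estimates. The first concerns $n$ independent standard normal variables. For $1\le i\le n$, the sum of their $i$ largest absolute values has mean $\gtrsim i\sqrt{\log(en/i)}$. To see this, take the maximum in each of $i$ disjoint sets of size $\lfloor n/i\rfloor$.

The second is that, for every $u>0$ and integer $n\ge1$,
$$1+\max_{1\le i\le n}\frac{i\log(en/i)}{1+i/u}\gtrsim\psi(u,n). \tag{A.7}$$
For $u\ge n$, take $i=n$. For $1\le u<n$, take $i=\lceil u\rceil$. For $u<1$, take $i=1$ and use $\psi(u,n)\le u\log(2n)+u\log(1/u)\le u\log(en)+1$.

Let $e_l$ equal $1/k$ on $G_l$ and zero elsewhere. The variables $\xi'e_l=\bar\xi_l$ are independent $\mathbf N(0,\phi^2)$.

In each block fix $\lfloor k/2\rfloor\ge k/3$ disjoint pairs $(j,j')$. The differences $\xi_j-\xi_{j'}$ are independent $\mathbf N(0,2\delta^2)$. Given $n$ such pairs, select the $i$ with the largest absolute differences. Define their *$i$-contrast* $y$ by placing $+1$ at the coordinate with the larger $\xi$ in each selected pair, $-1$ at the other, and zero elsewhere. The block sums of $y$ vanish, and
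$$\|y\|_1=2i,\qquad\|y\|_C^2=2\delta^2i,\qquad\mathbb E\xi'y\gtrsim\delta i\sqrt{\log(en/i)}. \tag{A.8}$$
All norms below are computed from (9).

*Step 3: the cost of selection.* Let $I$ index the $m$ unpriced blocks with the largest $|\bar\xi_l|$. By (A.5),
$$v=\sum_{l\in I}\operatorname{sign}(\bar\xi_l)e_l-\sum_{l\le m}e_l$$
is admissible. It has $\|v\|_C^2=2m\phi^2$ and $\mathbb E\xi'v\gtrsim\phi m\sqrt{\log(eM/m)}$. Hence
$$\mathcal L\gtrsim m\log(eM/m)\ge m. \tag{A.9}$$

Next let $y$ be the $i$-contrast of all $n\ge K/6$ pairs in unpriced blocks. By (A.5), $v=y-(2i/m)\sum_{l\le m}e_l$ is admissible, and $\|v\|_C^2=2\delta^2i+4\phi^2i^2/m$. So (A.6) and (A.8) give
$$\mathcal L\gtrsim\frac{i\log(en/i)}{1+i/(\gamma m)}\qquad(1\le i\le n).$$
Apply (A.7), and absorb its additive constant by (A.9). Since $\gamma\le k$,
$$\mathcal L\gtrsim\psi(\gamma m,K)\ge\gamma m\log(1+M/m). \tag{A.10}$$
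Finally, $\phi^2+\delta^2\ge1$ implies $1/\phi^2\le1+\gamma$. Thus (A.9) and (A.10) give $\mathcal L\gtrsim(m/\phi^2)\log(eK/S)$ in all three classes.

*Step 4: class (a).* For $m=1$, the bound $\mathcal L\gtrsim\psi(\gamma,S)$ follows from (A.10). Let $m\ge2$ and $m'=\lfloor m/2\rfloor$.

Let $y_l$ be the $i$-contrast of the $n=\lfloor k/2\rfloor$ pairs in $G_l$. Put $d_l=\max_{G_l}z-\min_{G_l}z$, so that $z'y_l\le id_l$. By (A.5), the ranges of $z$ on successive priced blocks are ordered and nonnegative. Therefore
$$\sum_{l=m'+1}^md_l\le\min_{l\le m'}\bar z_l .$$
It follows that
$$v=\sum_{l=m'+1}^my_l-\frac i{m'}\sum_{l\le m'}e_l$$
is admissible. It satisfies $\|v\|_C^2=2\delta^2i(m-m')+\phi^2i^2/m'$ and $\mathbb E\xi'v\gtrsim\delta mi\sqrt{\log(en/i)}$. Hence
$$\mathcal L\gtrsim m\,\frac{i\log(en/i)}{1+i/(\gamma m^2)}\qquad(1\le i\le n).$$
By (A.7) and (A.9), $\mathcal L\gtrsim m\psi(\gamma m^2,k)=\psi(\gamma m^3,S)$.

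*Step 5: classes (b) and (c).* Define $y_l$ and $d_l$ as in Step 4, now for any $m\ge1$. Suppose that some $\eta>0$ satisfies $d_l\le\eta\bar z_l$ on $\mathcal A$, for every $l\le m$ and all large $H$. Then $v=\sum_{l\le m}(y_l-i\eta e_l)$ is admissible, with $\|v\|_C^2=m(2\delta^2i+\phi^2i^2\eta^2)$. Using (A.6)–(A.9) as before,
$$\mathcal L\gtrsim m\psi(\gamma/\eta^2,k). \tag{A.11}$$

For linear weights, block $l\le m$ occupies ranks $(l-1)k+1,\dots,lk$ on $\mathcal A$. Hence $d_l\le\lambda_2k$ and $\bar z_l\ge\omega_S\ge\lambda_2K/2$. We may take $\eta=2/M$, and (A.11) gives $\mathcal L\gtrsim\psi(\gamma mM^2,S)$.

For the Elastic Net $\alpha_1\|b\|_1+\alpha_2\|b\|_2^2/2$, we have $z_j=\alpha_1+\alpha_2\hat b_j$ on priced blocks. On $\mathcal A$ this gives $d_l\le2\alpha_2\sqrt H$ and $\bar z_l\ge\alpha_2H/2$. Any fixed $\eta>0$ is thus valid for large $H$. Letting $\eta\to0$ in (A.11) gives $\mathcal L\gtrsim mk=S$. ∎

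### A.5 Proof of Corollary 3.2

Let $h=\hat b-b^0$. For $i,j$ in one block, (A.1) becomes
$$z_i-z_j=\xi_i-\xi_j-(1-\rho)(\hat b_i-\hat b_j). \tag{A.12}$$
On the event (A.4), $\hat b_i>\hat b_j$ therefore implies $z_i-z_j<\lambda/(2M)=\lambda k/(2q)$. By Lemma 3, $\hat b$ is constant on blocks. Then (9) gives $\|h\|_C^2=k\phi_\rho^2\|h\|_2^2$, and Theorem 2.1 proves the first claim.

For LASSO, use the vector $b^0$ and the event $\mathcal A$ from Step 1 of Appendix A.4. On $\mathcal A$, $z$ is constant on priced blocks. By (A.12), each of the at least $S/3$ priced pairs then satisfies
$$h_j^2+h_{j'}^2\ge\frac{(\xi_j-\xi_{j'})^2}{2(1-\rho)^2}.$$
The right side has mean $\sigma^2/\{(1-\rho)N\}$. Outside $\mathcal A$, $\|h\|_2^2\ge H$. Sum over the pairs, truncate at $H$, and let $H\to\infty$ by monotone convergence. ∎

### A.6 Proof of Proposition 3.3

The entries of $X_j$ have variance one. Those of $X_j-\bar X_l$, for $j\in G_l$, have variance at most $1-\rho$. Since $\mathbb P(\chi^2_N>4N)\le e^{-N/2}$, the bounds on $\|C_j\|_2$ and $\delta_l$ fail with probability at most $2Ke^{-N/2}$.

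Let $T=\{\Sigma_\rho^{1/2}h:h'\Sigma_\rho h=1,\ D(h)\le3A(h)\}$. By (9), each such $h$ has $A(h)\le\sqrt m/\phi_\rho$. For $Y\sim\mathbf N(0,\Sigma_\rho)$, the decomposition in (A.2) gives
$$Y'h\le A(h)\Big\{4\max_j|Y_j|+\frac{12q}k\max_{l,\,j\in G_l}|Y_j-\bar Y_l|\Big\}.$$
Consequently
$$w(T)\le\frac{\sqrt{2m\log2K}}{\phi_\rho}\Big(4+\frac{12q\sqrt{1-\rho}}k\Big).$$
Choose $c_3$ large and $c_4$ small, and apply (F4) with $t=c_4N$. With probability at least $1-e^{-c_4N}$, every $h$ in the cone satisfies
$$\|h\|_C\ge\tfrac14\sqrt{h'\Sigma_\rho h}\ge\frac{\phi_\rho A(h)}{4\sqrt m}.$$
These choices also ensure $2Ke^{-N/2}\le e^{-c_4N}$, which completes the proof. ∎

## B Choice of the tuning parameters

The value $\lambda_*$ and the choice $q=S$ involve unknown quantities. A standard hold-out argument removes this dependence at an additive cost of order $\sigma^2\log\log(6K)/N$. As in Sun's theorem, $\sigma$ is taken as known.

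Suppose a second observation $\tilde\mu_R=Cb^0+\tilde\epsilon$ is available, where $\tilde\epsilon$ is independent of $\epsilon$ and satisfies Assumption 1. With independent $\mathbf N(0,\sigma^2)$ errors no new data are needed. For an auxiliary standard Gaussian $\zeta$, the vectors $\mu_R+\sigma\zeta$ and $\mu_R-\sigma\zeta$ form such a pair, with error variance $2\sigma^2$.

Let $J=\lceil\log_2(6K)\rceil$. Compute $\hat b$ for
$$\lambda=2^i\sigma/\sqrt{c_0N},\qquad q=2^j,\qquad0\le i,j\le J .$$
Let $\tilde b$ be the candidate that minimizes $\|\tilde\mu_R-C\hat b\|_2$.

**Corollary B.1 (Adaptation).** *Let $b^0\in\mathcal B$, and let Assumptions 1 and 2 hold with $q=2S$. For $t\ge1$, with probability at least $1-2e^{-t}$,*
$$\|\tilde b-b^0\|_C^2\lesssim\frac{\sigma^2}N\{\mathcal R(2S)+\log(J+1)+t\}.$$

*Proof.* Some grid value $q$ lies in $[S,2S]$. Lowering $q$ narrows the cone, so Assumption 2 holds for this value, and $\mathcal R(q)\le\mathcal R(2S)$. Moreover $1\le\phi^2\mathcal R(q)/m\le6K$, so some grid value of $\lambda$ lies in $[\lambda_*,2\lambda_*]$. The error $h_*$ of this candidate obeys (7).

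Put $\tilde h=\tilde b-b^0$ and $a=\sigma\sqrt{2\{t+2\log(J+1)\}/N}$. Condition on $\mu_R$ and take a union bound over the $(J+1)^2$ candidates. With probability at least $1-e^{-t}$,
$$\|\tilde h\|_C^2-\|h_*\|_C^2\le\frac2N\tilde\epsilon'C(\tilde h-h_*)\le2a\big(\|\tilde h\|_C+\|h_*\|_C\big).$$
Hence $\|\tilde h\|_C\le\|h_*\|_C+2a$, which proves the claim. ∎
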